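# Evaluating a Strategy with Multiple Priors: Two Draws from an Urn Are Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns decision trees with multiple priors, specified by probability intervals and by equalities between branch probabilities. Fargier, Jeantet and Spanjaard [2011] proved that computing the min expected utility of a strategy in such a tree is NP-hard, even when every non-degenerate interval is [0,1]. We give a simpler proof. The literals of a formula are placed in an Ellsberg urn, two balls are drawn with replacement, and a prize is paid if they contradict each other. The min expected utility is zero exactly when the formula is satisfiable. The reduction needs no gadgets and only two random variables, which are independent and identically distributed, with a domain that grows with the formula.

## 1 Introduction

An agent who plans a sequence of actions often knows the relevant probabilities only in part. The standard illustration is the urn of Ellsberg [1961]: a third of the balls are red, and the rest are black or yellow in unknown proportions. Each possible composition of the urn is a *prior*. In the model of Gilboa and Schmeidler [1989], an act is worth its smallest expected utility over all priors. A *resolute* agent [McClennen, 1990] applies this criterion to whole strategies, from the root of her decision tree, so her first computational task is to evaluate a strategy.

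Following work on the Hurwicz criterion by Jeantet and Spanjaard [2009], Fargier *et al.* [2011, Proposition 1] showed that this task is NP-hard. Their reduction from 3-SAT introduces a random variable for each Boolean variable and a binary subtree of seven chance nodes for each clause. It marks the falsifying path in each subtree, shares probabilities between the nodes of a same variable, and adds a further random variable to select a clause. Our purpose is to replace this construction by two draws from one urn.

The ingredients have precedents. Viewing satisfiability as the choice of one literal per clause, with no two choices opposite, comes from Karp's [1972] reduction to CLIQUE. Two independent draws give a quadratic form on a simplex, and Motzkin and Straus [1965] related the optimum of such a form to cliques; Miri *et al.* [2026] spell out the combination of these two steps. Tewolde *et al.* [2023; 2024] prove hardness for one-player games with imperfect recall in which one distribution is sampled twice. These results also lead to hard two-stage lotteries, but through an analysis of the optimum of a quadratic form. Quadratic programs with one normalized block of weights per choice occur in Bellare and Rogaway [1995]. Berleant *et al.* [2007] show that independence of two variables makes interval probability problems NP-hard under general linear constraints. Finally, Chonev [2017] reads a literal of positive probability as a witness for its clause, in a reduction to interval Markov chains that also has a gadget for setting the variables.

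What we add is an observation about Ellsberg urns. If each clause has a prescribed share of the urn, every clause is automatically represented. It then matters only which colours are present, and there is no truth assignment to encode and no optimum to calculate.

Section 2 recalls the model, Section 3 gives the proof, and Section 4 draws a consequence for the selection of a strategy.

## 2 Decision Trees with Multiple Priors

We use the model of Fargier *et al.* [2011]. A decision tree $\mathcal T$ has decision nodes, chance nodes, and leaves that carry utilities. Each chance node bears a random variable with a finite domain, and has one branch per value. A variable may occur at several nodes; we only consider trees in which it occurs at most once on each path. Each branch of a chance node is labelled by an unknown, which stands for the probability of its value given the values observed earlier on the path. The labels at a node are nonnegative and sum to 1. Two kinds of constraints may be imposed:

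- an *interval* constraint bounds the probability of an event at one node, that is, the sum of some of its labels, between given numbers $p^-$ and $p^+$; the interval is *degenerate* if $p^-=p^+$;
- an *equality* constraint requires two labels of the tree to be equal.

The set $\mathcal P_{\mathcal T}$ of priors consists of the joint distributions that are compatible with these constraints. A *strategy* $s$ picks a branch at each decision node, and its value is
$$\underline{\mathrm{EU}}(s)=\min_{P\in\mathcal P_{\mathcal T}}EU(P,s),$$
where $EU(P,s)$ is its expected utility under $P$. A tree without decision nodes is a compound lottery and has a single strategy.

**Example 1** *Draw twice, with replacement, from Ellsberg's urn, and win 1 if one ball is red and the other black. The first draw is subject to two degenerate intervals, $p_R=\frac13$ and $p_B+p_Y=\frac23$. Equality constraints copy these labels to the three nodes of the second draw. The expected utility is $2p_Rp_B$, which vanishes exactly when the colours present are red and yellow. Now read red as $x$, black as $\bar x$ and yellow as $y$. The two constraints become the clauses of $x\wedge(\bar x\vee y)$, and the worst prior displays the satisfying assignment.*

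## 3 Evaluating a Strategy

The example extends to any formula. The only outside fact used in the proof is the NP-hardness of 3-SAT [Cook, 1971; Karp, 1972]: given clauses $c_1,\dots,c_m$, each a nonempty set of at most three literals, decide whether some truth assignment makes a literal of every clause true.

**Proposition 1** *Computing the min expected utility of a given strategy is NP-hard, even when every non-degenerate probability interval is $[0,1]$. It is already NP-hard to decide whether this value is zero for a two-stage lottery of this kind, with utilities in $\{0,1\}$ and two independent, identically distributed random variables (of unbounded domain size).*

**Proof.** Given clauses $c_1,\dots,c_m$, take an urn with one colour $(k,\ell)$ for each literal $\ell$ of each clause $c_k$. All that is known is that the colours of each clause together make up $1/m$ of the urn. Draw two balls with replacement. The utility is 1 if their literals are opposite, and 0 otherwise.

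As a tree, this lottery has a root for the first draw $X_1$, whose children are the nodes for the second draw $X_2$. Equality constraints give colour $a$ the same label $p_a\in[0,1]$ at every node, so that $P(X_1=a,X_2=b)=p_ap_b$. The other constraints are the degenerate intervals $\sum_{\ell\in c_k}p_{(k,\ell)}=1/m$. There are at most $3m+1$ chance nodes, and the tree is built in polynomial time.

The expected utility is the sum of $p_ap_b$ over the pairs $(a,b)$ with opposite literals. Hence its minimum is 0 if and only if the urn can be filled so that it contains no two opposite literals.

If the formula is satisfiable, we obtain such a filling by giving the whole share of each clause to one of its true literals. Conversely, the literals present in such a filling can all be made true at once. Every clause contains one of them, since its share is positive, so the formula is satisfiable. ■

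The original proof is also elementary, and the saving lies in the construction. The Boolean random variables, the clause subtrees, their falsifying paths and the clause selector have all gone, and every chance node carries the same distribution. In exchange, the number of leaves is quadratic in $m$ instead of linear, and the ambiguous variables are not binary. Neither feature is part of the original statement, which measures size by the number of chance nodes.

The new instances also say more about where the difficulty lies. The mathematical program of Fargier *et al.* has an unknown for each joint value of the random variables, so its size is exponential in their number. Here there are at most $9m^2$ joint values, and the problem is hard all the same.

Unless P = NP, two variables is the least possible. With a single random variable, every chance node carries the unconditional distribution of that variable. The constraints and the expected utility are then linear in this distribution, so evaluation is a linear program of polynomial size.

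**Remark.** The proof uses two features that the model allows but the original reduction does not use: equalities between labels of different variables, and intervals on events with several outcomes. Although Proposition 1 does not require it, both can be removed by the following two changes, each of which keeps the size polynomial.

1. Draw the second ball from a second urn, built in the same way from the clauses $\{x_i,\bar x_i\}$, one for each Boolean variable. Equate only the labels of the $X_2$-nodes, colour by colour. A satisfying assignment fills both urns with true literals and gives expected utility 0. Conversely, if the expected utility is 0, the first urn cannot contain both $x_i$ and $\bar x_i$, because the second contains one of them. The proof ends as before.

2. Next, make each draw in two steps. Pick a clause uniformly, and then pick one of its literals by a variable specific to that clause and urn, with intervals $[0,1]$. Equate, value by value, the labels of all nodes that bear the same variable. Colour $(k,\ell)$ of the first urn now has probability $q_k(\ell)/m$, where $q_k$ is an arbitrary distribution on $c_k$, and similarly for the second urn. The possible compositions, and hence the expected utilities, are unchanged. Every branch now has either a precise probability or the interval $[0,1]$.

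## 4 Selecting a Strategy

Choosing the best strategy might conceivably be easier than computing its value. The same urn shows that it is hard too.

**Proposition 2** *Finding a strategy that maximizes min expected utility is NP-hard, even when the tree has two strategies and two random variables (of unbounded domain size), and every non-degenerate interval is $[0,1]$.*

**Proof.** Let a decision node at the root offer either the sure utility $1/(9m^2)$ or the lottery of Proposition 1. If the formula is satisfiable, the lottery is worth 0, and the sure utility is strictly better.

Suppose that the formula is unsatisfiable, and fix any prior. Each clause has a colour of probability at least $1/(3m)$; choose one per clause. Two of the chosen colours, say $a$ and $b$, have opposite literals, since otherwise the chosen literals would satisfy the formula. The expected utility is therefore at least $2p_ap_b\ge 2/(9m^2)$. This holds for every prior, so the lottery is strictly better. The optimal strategy thus decides satisfiability. ■

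## 5 Conclusion

In decision trees with interval and equality constraints, the NP-hardness of evaluating a strategy can be seen in two draws from an Ellsberg urn. The known proportions force each clause to be represented, and the second draw detects any contradiction. Bounding the depth of the tree and the number of random variables is therefore not enough to make evaluation or selection tractable, unless P = NP. An efficient exact method must rely on some further restriction, for instance on the domains or on the equality constraints.
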